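# Risk Landscape of Wide Transformation Learnable Equivariant Networks on Stationary Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformation learnable equivariant convolutions (TL-Conv) replace a finite rotation group by an affine conjugate $S_w$. They train $w$ on the task loss, aiming to recover the transformation $\hat w$ under which the images are symmetric. We ask how the best attainable loss depends on $w$. We work in the continuous domain, with groups of order at least three, the population squared loss, and ReLU networks of unrestricted width. For stationary ergodic images with decaying covariance, a network with any wrong group can read its orientation from the texture and then emulate any bounded CNN, symmetrized under the half turn when the order is even. With an unrestricted receptive field, $\hat w$ is therefore a global *maximizer* of the attainable risk. For denoising stationary sub-Gaussian images in white noise, every $w$ with receptive radius $R$ matches the best unconstrained denoiser of a fixed radius up to $O(R^{-2}\log^4R)$, and the exponent 2 is optimal. For Gaussian images with smooth spectrum above a noise floor, and targets that are Lipschitz functions of finitely many filter responses, we compute the exact limiting landscape near $\hat w$. It is given by the estimation error of phase-shift keying. If the target is also equivariant and nonconstant, $\hat w$ lies in a basin of radius $\Theta(1/R)$ behind a barrier of height $\Theta(R^{-2})$.

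## I. Introduction

Group equivariant networks [2] build a symmetry of the data into the architecture, which presupposes that the symmetry is known. Tan et al. [1] observed that an oblique camera distorts rotation symmetry, and proposed to learn the distortion. Their TL-Conv layers are equivariant to $S_w=D_wSD_w^{-1}$, where $S$ is a finite rotation group and $D_w$ is a trainable matrix. A dataset is assumed to be symmetric for some unknown value $\hat w$.

The theory in [1] bounds the equivariance error by $\tilde C\|w-\hat w\|+Ch^2$, where $h$ is the mesh size. Training does not minimize this error, however. It updates $w$ and the filters together on the task loss, and the authors note that recovery of $\hat w$ is not guaranteed. This leads to our question: *once the filters have been optimized, what does the task loss look like as a function of $w$?*

One would expect a bowl centered at $\hat w$. All the groups $S_w$ have the same order, so the network cannot escape its constraint by shrinking the group, and a wrong constraint should cost more than the right one.

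We show that this expectation fails for wide networks on stationary images. A wrong group stretches the texture, and a large receptive field detects the stretch. The network can then tell its orientation channels apart, and equivariance stops constraining it. The true group is the only one in the family for which this is impossible. Our contributions are as follows.

1) For stationary ergodic images with decaying covariance, we construct a TL-Conv network with any wrong $w$ that reproduces a given bounded CNN with high probability. For groups of even order, the CNN is first symmetrized under the half turn. It follows that, with an unrestricted receptive field, $\hat w$ maximizes the attainable squared loss for every target (Theorem 1).

2) For denoising stationary sub-Gaussian images in white noise, we bound the price of any group by $O(R^{-2}\log^4R)$, relative to the best unconstrained denoiser of a fixed radius. No symmetry, ergodicity or mixing is assumed (Theorem 2). The exponent 2 cannot be improved.

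3) For a class of Gaussian images and Lipschitz targets, we determine the landscape at distance of order $1/R$ from $\hat w$, including its constants (Theorem 3). For nonconstant equivariant targets, this yields well-trained networks with a wrong $w$ from which no descent path reaches $\hat w$ (Corollary 1).

All results concern the population risk in the continuous domain. They do not contradict the empirical gains in [1], which were obtained with limited width and data.

Sec. II reviews related work, and Sec. III defines the attainable risk. Sec. IV states the results, Sec. V works out a denoising example, and Sec. VI concludes. The proofs are in the supplementary material at the end.

## II. Related Work

### A. Learning the Symmetry Group

When the *amount* of invariance is trainable, the training loss is known to favor less of it. Regularization [4] and the marginal likelihood [5] were proposed as remedies. In TL-Conv the amount is fixed, so that argument does not apply. Portilheiro [6] proved an abstract tradeoff between universality and learnability of symmetries, and found that group convolutions avoid it under natural conditions. Our obstruction is statistical, and it occurs in group convolutions. A sequel to [1] compares the empirical risks of equivariant and standard networks by group averaging [3].

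### B. Equivariance to a Wrong Group

The closest work is that of Wang et al. [7], [8]. They call a symmetry *extrinsic* if it moves the data off their support, and they express the error of the best invariant regressor as a variance over orbits. Lemma 1 below is a Bayesian form of their formula. Approximation bounds for misspecified groups appear in [9], and Lawrence et al. [10] measure how well a classifier detects transformed data. In this language, we prove that every wrong $S_w$ becomes extrinsic as the receptive field grows, and we find the rate and shape of the transition.

Several ingredients come from elsewhere. The construction in Theorem 1 is a form of canonicalization [11], with a cue taken from shape from texture [12]. Theorem 2 quantifies an effect related to the blindness of score-based methods to isolated components [13]. Its proof combines a chain-rule argument as in [14] with a comparison between denoising regret and divergence, of the kind studied in [15], [16]. Theorem 3 uses local asymptotic normality of stationary Gaussian processes [17]. Its limit function is familiar in communication theory [18].

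## III. Attainable Risk of TL-Conv Networks

### A. Preliminaries of TL-Conv

**Images and Groups:** An image $X$ is a random tempered distribution on $\mathbb R^2$, so that white noise is allowed. A matrix $g$ of determinant one acts by $(gX)(x)=X(g^{-1}x)$. Fix $t\ge3$, and let $S$ consist of the $t$ rotations $A_\theta$ by multiples $\theta$ of $2\pi/t$. Rescaling $D_w$ does not change $S_w$, so we take $\det D_w=1$.

Every $S_w$ contains $Z=S\cap\{\pm\mathrm{Id}\}$. We call $w$ *wrong* if $S_w\ne S_{\hat w}$.

**Layers:** A channel is a family of $t$ feature maps $e(\cdot,g)$, $g\in S_w$. Writing the filters of [1] as $k=\varphi\circ D_w^{-1}$, the input, intermediate and output layers are

$$
e(\cdot,g)=(gk)*X,\qquad e'(\cdot,g)=\sum_{h\in S_w}(gk_h)*e(\cdot,gh),\qquad \mathcal N[X]=\sum_{g\in S_w}(gk)*e(\cdot,g).
$$

Input filters are smooth and compactly supported. Later filters are finite measures of compact support, which includes $1\times1$ filters and average pooling. A network may have any number of channels and layers. It uses ReLU activations, biases shared over $g$, and one $w$ for all layers. An *ordinary CNN* is the case of the trivial group.

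**Readouts:** A network is determined by its *readout* $f(X)=\mathcal N[X](0)$. Equivariance [1, Thm. 2] says that $f(gX)=f(X)$ for $g\in S_w$. The network has *receptive radius* at most $R$ if $f$ depends only on $X$ in the invariant ellipse $B_w(R)=D_w\{|x|<R\}$, whose area is $n=\pi R^2$.

### B. The Risk as a Function of the Transformation

Let $Y$ be the target value at the origin, with $\mathbb EY^2<\infty$. The *attainable risk* is

$$
\mathcal L_R(w)=\inf\ \mathbb E\,(f(X)-Y)^2,
$$

where the infimum runs over TL-Conv networks with parameter $w$ and receptive radius at most $R$. It decreases in $R$ to a limit $\mathcal L_\infty(w)$.

Write $\operatorname{mmse}(Y\mid V)=\mathbb E(Y-\mathbb E[Y\mid V])^2$. The unconstrained benchmarks are

$$
\mathcal L^0_R(w)=\operatorname{mmse}(Y\mid X|_{B_w(R)}),\qquad \mathcal L^*=\operatorname{mmse}(Y\mid X).
$$

The Bayes readout is $f^*(X)=\mathbb E[Y\mid X]$. Norms of readouts are taken in $L^2$ of the law of $X$.

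**Lemma 1.** *Let $B=B_w(R)$, and let $G$ be uniform on $S_w$ and independent of $(X,Y)$.*

*(a) If $F$ is the readout of an ordinary CNN, then $\sum_{g\in S_w}F(g^{-1}X)$ is the readout of a TL-Conv network with the same numbers of layers and channels.*

*(b) $\mathcal L_R(w)=\operatorname{mmse}(Y\mid (GX)|_B)$.*

*(c) Let $\mu_g$ be the law of $(gX)|_B$, and let $\pi_g=d\mu_g/d\sum_h\mu_h$. If $Y=f(X)$ depends only on $X|_B$, then*

$$
\mathcal L_R(w)=\Big\|\sum_{g\in S_w}\pi_g(X)\big(f(X)-f(g^{-1}X)\big)\Big\|^2 .
$$

Thus equivariance costs exactly as much as not being told which element of $S_w$ was applied to the image.

## IV. Dependence of the Risk on the Learned Transformation

### A. Motivation: From Texture to Orientation

If the law of $X$ is $S_{\hat w}$-invariant, then at $w=\hat w$ the image $GX$ says nothing about $G$. For wrong $w$, it is stretched in a direction that depends on $G$. A field of area $n$ should resolve stretches of size $n^{-1/2}$. So the constraint should bind only within distance about $1/R$ of $\hat w$.

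### B. Tool: Separation of Conjugate Groups

Change coordinates so that $D_{\hat w}=\mathrm{Id}$. The group $S_w$ and the ellipses $B_w(R)$ depend only on $D_wD_w^T$, so we may write

$$
D_w=e^{H(z)},\qquad H(z)=\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{bmatrix},\qquad z\in\mathbb C .
$$

The true transformation is $z=0$, and every $z\neq0$ is wrong. Put $\zeta_\theta=e^{2i\theta}$. Since $A_\theta H(z)A_\theta^{-1}=H(\zeta_\theta z)$, the elements of $S_w$ are

$$
g_\theta=b_\theta A_\theta,\qquad b_\theta=e^{H(z)}e^{-H(\zeta_\theta z)}=\mathrm{Id}+H\big((1-\zeta_\theta)z\big)+O(|z|^2).\tag{1}
$$

**Lemma 2.** *Let $\Gamma\ne0$ be continuous, $S$-invariant and vanishing at infinity, and let $A_\theta\notin Z$.*

*(a) If $z\ne0$, then $g_\theta\Gamma\ne\Gamma$.*

*(b) If $\Gamma$ is a Schwartz function, then $(H(u)x)\cdot\nabla\Gamma\not\equiv0$ for $u\ne0$. Moreover, for each $K$ there are $R_1,c>0$ such that $\|g_\theta\Gamma-\Gamma\|_{L^2(|x|<R_1)}\ge c|z|$ whenever $|z|\le K$.*

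### C. Method: Emulating a CNN with a Wrong Group

For an ordinary CNN $\mathcal N$, put $\mathcal N_Z[X]=|Z|^{-1}\sum_{h\in Z}h\,\mathcal N[h^{-1}X]$. This is $\mathcal N$ itself when $t$ is odd. Let $P_Z$ and $P_{\hat w}$ denote the averaging of readouts over $Z$ and $S_{\hat w}$.

**Theorem 1.** *Let $X$ be stationary, ergodic and $S_{\hat w}$-invariant in law. Suppose its covariance is $\Gamma+\sigma^2\delta_0$, where $\sigma\ge0$ and $\Gamma\ne0$ is continuous and vanishes at infinity. Let $w$ be wrong.*

*(i) For every ordinary CNN $\mathcal N$ with bounded output, there are TL-Conv networks $\mathcal N_R$ with parameter $w$ such that, for every bounded region $\Omega$,*

$$
\mathbb P\big(\mathcal N_R[X]=\mathcal N_Z[X]\text{ on }\Omega\big)\to1\qquad(R\to\infty).
$$

*They have $O(t)$ more channels and $O(1)$ more layers than $\mathcal N$, and they differ from one another only in a pooling radius $R$. If $X$ is Gaussian with bounded spectral density, the failure probability is at most $Ce^{-cR^2}$.*

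*(ii) For every square integrable target,*

$$
\mathcal L_\infty(w)=\mathcal L^*+\|f^*-P_Zf^*\|^2,\qquad \mathcal L_\infty(\hat w)=\mathcal L_\infty(w)+\|P_Zf^*-P_{\hat w}f^*\|^2 .
$$

Theorem 1 shows that the limiting landscape is flat away from $\hat w$, and that its value at $\hat w$ is at least as high. Part (i) does not involve the squared loss. It applies to any loss computed from the input and output on a crop.

### D. Theory: Risk at a Finite Receptive Field

**Denoising without Symmetry Assumptions:** For equivariant targets, $\mathcal L_\infty$ is constant. Any preference for $\hat w$ is then an effect of finite $R$. For denoising, the next result bounds this effect uniformly in $w$.

**Theorem 2.** *Let $U$ be a measurable stationary field with $\mathbb E\,U(0)^{2j}\le(jM^2)^j$ for all integers $j\ge1$. Let $X=U+\sigma W$, where $\sigma>0$ and $W$ is independent white noise, and let $Y=U(0)$. For every $w$, every $R_0>0$ and every $R\ge16R_0$,*

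$$
\mathcal L_R(w)\le\mathcal L^0_{R_0}(w)+C_t\,(\sigma^2+M^2R_0^2)\,\frac{\log^4(R/R_0)}{R^2},
$$

*where $C_t$ depends only on $t$.*

The reason is that $G$ carries at most $\log t$ nats, while the receptive field contains about $(R/R_0)^2$ patches. Some patch must add almost no information about $G$, and on that patch knowing $G$ barely helps to denoise.

**The Exact Landscape:** We use the coordinates of Sec. IV-B and two assumptions.

- **(G1)** $X$ is centered, stationary and Gaussian, with covariance $\Gamma+\sigma^2\delta_0$ and spectral density $\Lambda=\widehat\Gamma+\sigma^2$. Here $\sigma>0$, and $\widehat\Gamma\ge0$ is a nonzero $S$-invariant Schwartz function.
- **(G2)** $f^*(X)=\Phi(\langle\varphi_1,X\rangle,\dots,\langle\varphi_r,X\rangle)$, where $\Phi$ is Lipschitz and the $\varphi_i$ are linearly independent Schwartz functions.

Write $\mathcal E_R(z)=\mathcal L_R(w)-\mathcal L^*$. For $u\in\mathbb C$, put

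$$
\dot\Lambda_u(\xi)=(H(u)\xi)\cdot\nabla\Lambda(\xi),\qquad \dot f_u=\tfrac{d}{d\tau}\big|_{\tau=0}f^*(e^{-\tau H(u)}X),
$$

$$
\mathcal I(u)=\frac1{8\pi^2}\int\big(\dot\Lambda_u/\Lambda\big)^2d\xi,\qquad \mathcal J(u)=\|\dot f_u\|^2 .
$$

Thus $\mathcal I$ is the Fisher information per unit area for a stretch, and $\mathcal J$ is the sensitivity of the target to it. The angular components of $f^*$ are $f_j(X)=t^{-1}\sum_\theta e^{-ij\theta}f^*(A_\theta^{-1}X)$.

Finally, let $\Theta$ be uniform on the $t$ angles, and let $\eta$ be an independent standard normal vector in $\mathbb R^2=\mathbb C$. Define

$$
\mathcal M_j(s)=\mathbb E\,\Big|e^{ij\Theta}-\mathbb E\big[e^{ij\Theta}\,\big|\,\sqrt s\,e^{2i\Theta}+\eta\big]\Big|^2 .
$$

The function $\mathcal M_2$ is the minimum mean square error of phase-shift keying with $t/|Z|$ symbols.

**Theorem 3.** *Assume (G1) and (G2), and let $n=\pi R^2\to\infty$. The limits below are uniform for $u$ in compact sets.*

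*(i) We have $\mathcal I(u)>0$ for $u\neq0$, and*

$$
\mathcal E_R(u/\sqrt n)\to\sum_{j=0}^{t-1}\|f_j\|^2\,\mathcal M_j(\mathcal I(u)).
$$

*(ii) If $f^*$ is $S$-invariant and nonconstant, then $\mathcal J(u)>0$ for $u\ne0$, and*

$$
n\,\mathcal E_R(u/\sqrt n)\to\mathcal J(u)\,\mathcal M_2(\mathcal I(u)).
$$

*(iii) If $f^*$ is $S$-invariant, then for all $K$ and $k$ there are $C,c>0$ such that, for large $R$ and $|z|\le K$,*

$$
\mathcal E_R(z)\le C|z|^2e^{-cR^2|z|^2}+CR^{-k}.
$$

Each $\mathcal M_j$ is nonincreasing, since a noisier observation can be simulated from a cleaner one. So the profile in (i) has its maximum at $\hat w$. It drops by $\|P_Zf^*-P_{\hat w}f^*\|^2$ as $|u|\to\infty$.

The profile in (ii) is a crater. It starts as the expected bowl $\mathcal J(u)$, reaches a rim, and returns to zero once the network can identify its orientation.

**Corollary 1.** *Under the assumptions of Theorem 3(ii), fix $K>0$. There are $c,C>0$ such that, for all large $R$,*

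$$
\inf_{|z|=n^{-1/2}}\mathcal E_R\ge\frac{2c}{R^2},\qquad \sup_{C/R\le|z|\le K}\mathcal E_R\le\frac c{R^2},\qquad \sup_{|z|\le K}\mathcal E_R\le\frac C{R^2}.
$$

*Consequently, among networks of receptive radius at most $R$, every $z_0$ with $C/R\le|z_0|\le K$ carries a network from which $\hat w$ cannot be reached along any path with continuous $z$ and nonincreasing risk.*

This describes the landscape. It does not predict where a particular optimizer goes from a random initialization.

## V. Example: Gaussian Denoising

We report no experiments. Instead we evaluate the theory for denoising, where $X=U+\sigma W$ satisfies (G1) and $Y=U(0)$. The Bayes readout is the Wiener filter $k$, with $\hat k=1-\sigma^2/\Lambda$. It satisfies the assumptions of Theorem 3(ii).

**Height of the Barrier:** Here

$$
\mathcal J(u)=\frac1{4\pi^2}\int\sigma^4\dot\Lambda_u^2\Lambda^{-3}\,d\xi\le2\sigma^2\mathcal I(u).
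$$

Dividing the observation by $\sqrt s$ gives an estimator that shows $\mathcal M_2(s)\le2/s$. Parts (ii) and (iii) of Theorem 3 now give

$$
\limsup_{R\to\infty}\ \pi R^2\sup_{|z|\le K}\mathcal E_R(z)\le4\sigma^2 .
$$

In pixel units, the worst $w$ in a bounded range asymptotically costs at most four pixels' worth of noise per receptive field. For the p4 group used in the unpaired translation experiments of [1], the profile is explicit: $\mathcal M_2(s)=1-\mathbb E\tanh(s+\sqrt s\operatorname{Re}\eta)$.

**Sharpness of Theorem 2:** Let $k=\psi*\psi$, where $\psi\ge0$ is a nonzero smooth radial bump with $\int\psi<1$. Take $\widehat\Gamma=\sigma^2\hat k/(1-\hat k)$. The Wiener filter is then $k$, which has compact support. Hence $\mathcal L^0_{R_0}(w)=\mathcal L^*$ for a fixed $R_0$ and all $w$ near $\hat w$. By Corollary 1, the exponent 2 in Theorem 2 is optimal.

**Comparison with Linear Networks:** Without activations, a readout is $\langle\psi,X\rangle$ plus a constant, with $\psi$ invariant under $S_w$. For $A_\theta\notin Z$ and $|z|\le K$, its excess risk is at least

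$$
\sigma^2\|\psi-k\|_2^2\ge\tfrac14\sigma^2\|g_\theta k-k\|_2^2\ge c|z|^2
$$

by Lemma 2(b), whatever the receptive field. Linear networks therefore do see a bowl, and it is the nonlinearity that flattens it.

## VI. Conclusion

We have described how the attainable risk of wide TL-Conv networks depends on the learned transformation. Under the assumptions of Theorem 1, and with an unrestricted receptive field, the true transformation is never better than a wrong one. In the Gaussian model, a finite receptive field leaves a peak or a crater of width $1/R$.

The transformation is nevertheless determined by the images. The matrix $\Sigma$ in the proof of Lemma 2 is a multiple of $D_{\hat w}D_{\hat w}^T$. This suggests estimating $w$ from image statistics and then freezing it.

We have not treated pixel grids, finite samples, or networks too narrow for the construction in Theorem 1. We also do not know whether the logarithmic factor in Theorem 2 can be removed.

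## Supplementary Material

### A. Proof of Lemma 1

(a) Use the filters of the ordinary CNN, and set $k_h=0$ for $h\ne\mathrm{Id}$ in the intermediate layers. Orientation $g$ then runs that CNN with every filter transformed by $g$. Its contribution at the origin is $F(g^{-1}X)$.

(b) A TL-Conv readout satisfies $f(X)=f(GX)$, which gives the lower bound.

For the upper bound, let $\operatorname{ramp}(y)=\operatorname{ReLU}(y)-\operatorname{ReLU}(y-1)$. Hornik [19, Thm. 1] proved that one-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure on $\mathbb R^r$. By this and martingale convergence, the readouts

$$
F(X)=\sum_jc_j\operatorname{ramp}(\langle\varphi_j,X\rangle+\beta_j),\qquad\varphi_j\in C_c^\infty(B),\tag{2}
$$

are dense in $L^2$ of any law of $X|_B$. Choose $F$ so that $F(GX)$ approximates $\mathbb E[Y\mid(GX)|_B]$. By (a), $t^{-1}\sum_gF(gX)$ is a TL-Conv readout. By Jensen's inequality, its risk is at most $\mathbb E(F(GX)-Y)^2$.

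(c) Bayes' rule gives $\mathbb E[f(X)\mid(GX)|_B]=\bar f(GX)$, where $\bar f(x)=\sum_g\pi_g(x)f(g^{-1}x)$. Since $\pi_{hg}(hx)=\pi_g(x)$, the function $\bar f$ is invariant. Thus (b) gives $\mathcal L_R(w)=\|f-\bar f\|^2$. ∎

### B. Proof of Lemma 2

The set $O=\{|\Gamma|>\frac12\max|\Gamma|\}$ is open, bounded and nonempty. Hence $\Sigma=\int_Oxx^Tdx$ is positive definite. Every $g$ of determinant one that fixes $\Gamma$ satisfies $g\Sigma g^T=\Sigma$.

A rotation other than $\pm\mathrm{Id}$ commutes with no symmetric matrices except the scalars. Since $t\ge3$, it follows that $\Sigma$ is scalar. So only rotations can fix $\Gamma$.

(a) If $g_\theta$ fixes $\Gamma$, it is a rotation other than $\pm\mathrm{Id}$. It also satisfies $g_\theta e^{2H(z)}g_\theta^T=e^{2H(z)}$. Hence $e^{2H(z)}$ is scalar, and $z=0$.

(b) If $(H(u)x)\cdot\nabla\Gamma\equiv0$, then $e^{H(u)}$ fixes $\Gamma$, so $u=0$.

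Now consider the functions $(g_\theta\Gamma-\Gamma)/|z|$ for $0<|z|\le K$. By (1), the closure of this family in $L^2$ is compact. It adds only the functions $-(H((1-\zeta_\theta)u)x)\cdot\nabla\Gamma$ with $|u|=1$. As $\zeta_\theta\ne1$, the closure does not contain zero. On a compact subset of $L^2\setminus\{0\}$, norms are bounded below and tails are uniformly small. This proves the estimate. ∎

### C. Proof of Theorem 1

(i) Let $g\in S_w\setminus Z$. By Lemma 2(a), $X$ and $g^{-1}X$ have different covariances, and hence different laws. By the density of (2), some feature $\chi_g(X)=\operatorname{ramp}(\langle\varphi_g,X\rangle+\beta_g)$ has different means under these laws.

Put $\alpha_g=\mathbb E\chi_g(X)$. Choose $\epsilon>0$ such that $|\mathbb E\chi_g(g^{-1}X)-\alpha_g|\ge4\epsilon$ for all $g\in S_w\setminus Z$. Let $f$ be the readout of $\mathcal N$, with $|f|\le M$. Define

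$$
a_g(X)=\frac1{\pi R^2}\int_{|x|<R}\chi_g(X(\cdot+x))\,dx,\qquad q=\sum_{g\in S_w\setminus Z}\operatorname{ReLU}\Big(\frac{|a_g-\alpha_g|}\epsilon-1\Big),
$$

$$
F=\operatorname{ReLU}(f-Mq)-\operatorname{ReLU}(-f-Mq).
$$

Since $\operatorname{ReLU}(|y|-1)=\operatorname{ReLU}(y-1)+\operatorname{ReLU}(-y-1)$, the function $F$ is the readout of an ordinary CNN of the stated size. We have $F=f$ when $q=0$, and $F=0$ when $q\ge1$. Also $|F|\le M$ always. By Lemma 1(a), there is a TL-Conv network $\mathcal N_R$ with readout $|Z|^{-1}\sum_{h\in S_w}F(h^{-1}X)$.

Each $h^{-1}X$ is stationary and ergodic. By the ergodic theorem, with probability tending to one, all the finitely many averages $a_g(h^{-1}X)$ lie within $\epsilon/2$ of their means. Moving the origin within a bounded set changes these averages by $O(1/R)$. So on this event, for large $R$, they lie within $\epsilon$ of their means at every position in $\Omega$.

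If $h\in Z$, then $h^{-1}X$ has the law of $X$, so $q(h^{-1}X)=0$. If $h\notin Z$, the term $g=h$ gives $q(h^{-1}X)\ge1$. Hence $\mathcal N_R[X]=\mathcal N_Z[X]$ on $\Omega$.

In the Gaussian case, $h^{-1}X$ is a constant plus a bounded Fourier multiplier applied to white noise. By the Cauchy–Schwarz and Young inequalities, $a_g(h^{-1}X)$ is a $(C/R)$-Lipschitz function of that noise in the $L^2$ norm. Gaussian concentration gives the bound $Ce^{-cR^2}$.

(ii) The risk of a readout $f$ is $\mathcal L^*+\|f-f^*\|^2$. Since the law of $X$ is $S_{\hat w}$-invariant, $P_Z$ and $P_{\hat w}$ are nested orthogonal projections. Readouts with parameter $w$ lie in the range of $P_Z$, and those with parameter $\hat w$ lie in the range of $P_{\hat w}$.

Approximate $f^*$ by a bounded readout $f$ of the form (2), with arbitrary compact supports. By (i) and bounded convergence, $P_Zf$ is an $L^2$ limit of readouts with parameter $w$. By Lemma 1(a), $P_{\hat w}f$ is a readout with parameter $\hat w$. Both formulas follow from Pythagoras' theorem. ∎

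### D. Proof of Theorem 2

Write $\mathrm{MI}$ for mutual information. We need a comparison that does not depend on the dimension.

**Lemma 3.** *Let $G$ take at most $t$ values, and let $V$ be arbitrary side information. Let $v\in\mathbb R^d$ satisfy $\mathbb E|v|^{2j}\le(j\rho^2)^j$ for all integers $j\ge1$, where $\rho\ge1$. Let $y=v+\eta$, with $\eta$ standard normal and independent of $(G,V,v)$. If $N\ge3$ and $\mathrm{MI}(G;y\mid V)\le(\log t)/N$, then*

$$
\mathbb E\,\big|\mathbb E[v\mid y,V,G]-\mathbb E[v\mid y,V]\big|^2\le C_t\,\rho^2\,\frac{\log^4N}N .
$$

*Proof.* Define

$$
h=\log\frac{p(y\mid V,G)}{p(y\mid V)}=\log\frac{\mathbb P(G\mid y,V)}{\mathbb P(G\mid V)}.
$$

Its gradient in $y$ is the difference of conditional means in the statement. We bound $h$ and a high derivative of $h$, and then interpolate.

We have $\mathbb Eh=\mathrm{MI}(G;y\mid V)$ and $\mathbb Ee^{-h}=1$. Also $\mathbb Ee^h\le\mathbb E[1/\mathbb P(G\mid V)]\le t$. For all real $x$,

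$$
x^2\le(2+\max(x,0))(e^{-x}-1+x).
$$

For $x\ge\lambda\ge2$ we also have $x^2\le\lambda^2e^{-\lambda}e^x$. Taking $\lambda=2\log N$ gives

$$
\mathbb Eh^2\le(2+\lambda)\,\mathbb Eh+t\lambda^2e^{-\lambda}\le C_t\frac{\log N}N.\tag{3}
$$

Next, $\nabla^jh$ is the difference of the $j$-th cumulant tensors of the two posterior laws of $v$. Apply the moment–cumulant formula and Hölder's inequality. There are at most $j^j$ ordered partitions of $j$ points, so each tensor has Hilbert–Schmidt norm at most $j^j$ times the posterior mean of $|v|^j$. By Jensen's inequality,

$$
\mathbb E\|\nabla^jh\|^2\le4(j^3\rho^2)^j.\tag{4}
$$

Fix $(G,V,v)$, and expand $h$ in Hermite polynomials of $\eta$, with component $h_l$ of degree $l$. Then

$$
\mathbb E_\eta\|\nabla^jh\|^2=\sum_l l(l-1)\cdots(l-j+1)\,\mathbb E_\eta h_l^2 .
$$

Let $\nu\ge2j$, and split the sum for $\nabla h$ at $l=\nu$. Averaging over $(G,V,v)$ gives

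$$
\mathbb E|\nabla h|^2\le\nu\,\mathbb Eh^2+(2/\nu)^{j-1}\,\mathbb E\|\nabla^jh\|^2 .
$$

Choose $j=\lceil\log N\rceil$ and $\nu=2ej^3\rho^2$. By (4), the last term is at most $2\nu e^{-j}\le2\nu/N$. Together with (3), this proves the lemma. ∎

*Proof of Theorem 2.* The assumptions are preserved by linear maps of determinant one, so we may take $D_w=\mathrm{Id}$. Put $\tilde U=GU$ and $\tilde X=GX$. Then $\tilde X=\tilde U+\sigma\tilde W$, where $\tilde W$ is white noise independent of $(G,\tilde U)$. Given $G$, these fields are jointly stationary. By Lemma 1(b), for every $x$,

$$
\mathcal L_R(w)=\operatorname{mmse}\big(\tilde U(x)\mid\tilde X|_{x+B_w(R)}\big),\qquad \mathcal L^0_{R_0}(w)=\operatorname{mmse}\big(\tilde U(x)\mid\tilde X|_{x+B_w(R_0)},G\big).
$$

Place $N=\lfloor R/(8R_0)\rfloor^2\ge4$ disjoint open squares $Q_1,\dots,Q_N$ of side $4R_0$ inside a square of side $R/2$. Let $V_i=(\tilde X|_{Q_1},\dots,\tilde X|_{Q_i})$. The chain rule gives

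$$
\sum_i\mathrm{MI}(G;\tilde X|_{Q_i}\mid V_{i-1})\le\log t .
$$

Fix an index $i$ whose term is at most $(\log t)/N$.

Let $x$ lie in the square of side $2R_0$ concentric with $Q_i$. The disc of radius $R$ about $x$ contains all the squares, and the disc of radius $R_0$ about $x$ lies in $Q_i$. Therefore

$$
\mathcal L_R(w)-\mathcal L^0_{R_0}(w)\le\operatorname{mmse}(\tilde U(x)\mid V_i)-\operatorname{mmse}(\tilde U(x)\mid V_i,G).
$$

Integrate over these $x$, and put $v=\sigma^{-1}\tilde U|_{Q_i}$. This gives

$$
4R_0^2\big(\mathcal L_R(w)-\mathcal L^0_{R_0}(w)\big)\le\sigma^2\,\mathbb E\big\|\mathbb E[v\mid V_i,G]-\mathbb E[v\mid V_i]\big\|^2_{L^2(Q_i)}.\tag{5}
$$

By Jensen's inequality, $\mathbb E\|v\|^{2j}\le(j\rho^2)^j$ with $\rho^2=1+16M^2R_0^2/\sigma^2$. The noise on $Q_i$ is independent of $(G,V_{i-1},v)$. Apply Lemma 3, with $V=V_{i-1}$, to the first $d$ coordinates of $v$ and $\sigma^{-1}\tilde X|_{Q_i}$ in an orthonormal basis of $L^2(Q_i)$. Discarding coordinates does not increase the mutual information.

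Let $d\to\infty$. Martingale convergence and Fatou's lemma bound the expectation in (5) by $C_t\rho^2N^{-1}\log^4N$. Since $(R/16R_0)^2\le N\le(R/R_0)^2$, the theorem follows. ∎

### E. Proofs of Theorem 3 and Corollary 1

Write $f=f^*$ and $B=B_w(R)$. Throughout, $|z|\le K$, and the posterior weights $\pi_{g_\theta}$ are written $\pi_\theta$.

**Step 1: Reduction to the posterior weights.** Cut off each $\varphi_i$ smoothly inside the disc of radius $e^{-K}R$, which lies in $B$. This changes every $f(g_\theta^{-1}X)$ by $O(R^{-k})$ in $L^2$, for every $k$. Now $\sqrt{\mathcal E_R}$ is the distance from $f$ to the set of readouts. So Lemma 1(c) gives

$$
\sqrt{\mathcal E_R(z)}=\Big\|\sum_\theta\pi_\theta\,\delta_\theta\Big\|+O(R^{-k}),\qquad\delta_\theta=f(X)-f(g_\theta^{-1}X).\tag{6}
$$

For a Fourier multiplier $M_a$ with symbol $a$, let $T(a)=PM_aP$, where $P$ is restriction to $B$. By (1), $g_\theta X$ has spectral density $\Lambda\circ b_\theta^T$. Define

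$$
\Delta_\theta=T(\Lambda)^{-1/2}\,T(\Lambda\circ b_\theta^T-\Lambda)\,T(\Lambda)^{-1/2}.
$$

This is a Hilbert–Schmidt operator. Its eigenvalues $\lambda_l$ satisfy $\sigma^2/\|\Lambda\|_\infty\le1+\lambda_l\le\|\Lambda\|_\infty/\sigma^2$.

In an eigenbasis, the whitened coordinates $\eta_l$ of $X|_B$ are independent standard normals. For $g_\theta X$, they are independent with variances $1+\lambda_l$. Hence $\pi_\theta=e^{\ell_\theta}/\sum_{\theta'}e^{\ell_{\theta'}}$, where $\ell_0=0$ and

$$
\ell_\theta=\frac12\sum_l\Big(\frac{\lambda_l}{1+\lambda_l}\eta_l^2-\log(1+\lambda_l)\Big).\tag{7}
$$

**Step 2: The quadratic forms.** By Rademacher's theorem and the nondegeneracy of the Gaussian vector in (G2),

$$
\dot f_u=-\sum_i\partial_i\Phi\,\big\langle(H(u)x)\cdot\nabla\varphi_i,X\big\rangle .
$$

The Lipschitz bound makes this a derivative in $L^2$. Both $\dot f_u$ and $\dot\Lambda_u$ are real-linear in $u$, so $\mathcal I$ and $\mathcal J$ are quadratic forms.

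The form $\mathcal I$ is invariant under $u\mapsto\zeta_\theta u$, and so is $\mathcal J$ when $f$ is $S$-invariant. If $t\ne4$, this forces isotropy. If $t=4$, every $\zeta_\theta$ is real. In both cases, for $\alpha,\alpha'$ in the real span of the $\zeta_\theta$, the associated bilinear forms satisfy

$$
\mathcal I(\alpha u,\alpha'u)=\mathcal I(u)\operatorname{Re}(\alpha\overline{\alpha'}),\qquad\mathcal J(\alpha u,\alpha'u)=\mathcal J(u)\operatorname{Re}(\alpha\overline{\alpha'}).\tag{8}
$$

Positivity of $\mathcal I$ is Lemma 2(b) applied to $\widehat\Gamma$.

Suppose that $\mathcal J(u)=0$ for some $u\ne0$. The variable $\dot f_u$ depends on finitely many linear functionals, whose joint laws under $X$ and under white noise $W$ are equivalent. So $\dot f_u(W)=0$ almost surely. Since $e^{-\tau H(u)}W$ has the law of $W$, it follows that $f(e^{-\tau H(u)}W)=f(W)$ for all $\tau$.

But $\langle e^{\tau H(u)}\varphi_i,\varphi_j\rangle\to0$ as $\tau\to\infty$, so these two variables become independent in the limit. Hence $f$ is constant. This proves the positivity claim in (ii).

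**Step 3: Trace asymptotics.** Let $z=u_R/\sqrt n$ with $u_R\to u$. Proving convergence along all such sequences gives the asserted uniformity. By (1),

$$
\sqrt n\,(\Lambda\circ b_\theta^T-\Lambda)\to\dot\Lambda_{(1-\zeta_\theta)u}\quad\text{in }L^2\cap L^\infty .
$$

In particular, $\|\Delta_\theta\|_{\rm op}\to0$.

For real even $a,a'\in L^2\cap L^\infty$, let $\check a$ and $\check a'$ be their convolution kernels. Since $|B\cap(B+x)|/n\to1$ for each $x$, dominated convergence gives

$$
\|(1-P)M_aP\|_{\rm HS}^2=\int\check a(x)^2\big(n-|B\cap(B+x)|\big)\,dx=o(n),
$$

$$
\operatorname{tr}T(a)T(a')=\int\check a(x)\check a'(x)\,|B\cap(B+x)|\,dx=\frac n{4\pi^2}\int aa'+o(n).
$$

Now $T(\Lambda)T(a/\Lambda)=T(a)-PM_\Lambda(1-P)M_{a/\Lambda}P$, and $T(\Lambda)\ge\sigma^2$. Therefore

$$
\|T(\Lambda)^{-1}T(a)-T(a/\Lambda)\|_{\rm HS}=o(\sqrt n).
$$

The bound $\|T(a)\|_{\rm HS}\le\sqrt n\,\|a\|_2/(2\pi)$ lets us replace the rescaled symbols by their limits. With $s=\mathcal I(u)$, equation (8) yields

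$$
\tfrac12\operatorname{tr}\Delta_\theta\Delta_{\theta'}\to s\operatorname{Re}\big((1-\zeta_\theta)\overline{(1-\zeta_{\theta'})}\big).\tag{9}
$$

**Step 4: The limiting posterior.** For a self-adjoint Hilbert–Schmidt operator $\Delta$, let $Q(\Delta)=\frac12\sum_l\lambda_l(\eta_l^2-1)$, computed in its eigenbasis. This is linear in $\Delta$ and has variance $\frac12\|\Delta\|_{\rm HS}^2$. Expanding (7) gives

$$
\ell_\theta=Q(\Delta_\theta)-\tfrac14\|\Delta_\theta\|_{\rm HS}^2+o_{L^2}(1).
$$

Every fixed linear combination of the $\Delta_\theta$ has operator norm tending to zero. By Lyapunov's central limit theorem and (9), the $\ell_\theta$ converge jointly in law to

$$
\sqrt s\operatorname{Re}\big((\zeta_\theta-1)\bar\eta\big)-\tfrac s2|\zeta_\theta-1|^2=\tfrac12|\eta|^2-\tfrac12\big|(\sqrt s+\eta)-\sqrt s\,\zeta_\theta\big|^2 .
$$

Thus $(\pi_\theta)$ converges in law to the posterior $(\pi^\infty_\theta)$ of $\Theta$ in the definition of $\mathcal M_j$, conditioned on the true angle being $0$. By rotation symmetry,

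$$
\mathbb E\Big|1-\sum_\theta\pi_\theta^\infty e^{ij\theta}\Big|^2=\mathcal M_j(s).\tag{10}
$$

The weights are also asymptotically independent of any fixed $r'$ linear functionals of $X$. Indeed, these functionals are correlated with the whitened coordinates in at most $r'$ directions. Let $\Pi$ be the orthogonal projection that removes those directions. Then $Q(\Pi\Delta_\theta\Pi)$ is independent of the functionals, and

$$
\|\Delta_\theta-\Pi\Delta_\theta\Pi\|_{\rm HS}\le2\sqrt{r'}\,\|\Delta_\theta\|_{\rm op}\to0 .
$$

The weights are bounded. So for every fixed integrable function $V$ of finitely many linear functionals of $X$,

$$
\mathbb E[\pi_\theta\pi_{\theta'}V]\to\mathbb E[\pi^\infty_\theta\pi^\infty_{\theta'}]\;\mathbb EV.\tag{11}
$$

**Step 5: Parts (i) and (ii).** Since $g_\theta\to A_\theta$, we have $\delta_\theta\to\sum_j(1-e^{ij\theta})f_j$ in $L^2$. The $f_j$ are orthogonal because the law of $X$ is $S$-invariant. Expanding the square in (6), and using (11) and (10), proves (i).

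Suppose $f$ is $S$-invariant. By the continuity of $\Phi$, the invariance holds for every input. Hence $\delta_\theta=f(X)-f(b_\theta^{-1}X)$, and $\sqrt n\,\delta_\theta\to-\dot f_{(1-\zeta_\theta)u}$ in $L^2$. By (6), (11), (8) and (10),

$$
n\,\mathcal E_R\to\mathcal J(u)\,\mathbb E\Big|\sum_\theta\pi^\infty_\theta(1-\zeta_\theta)\Big|^2=\mathcal J(u)\,\mathcal M_2(s).
$$

This is (ii).

**Step 6: Part (iii).** Now let $|z|\le K$ be arbitrary. If $A_\theta\in Z$, then $\delta_\theta=0$. Otherwise the Lipschitz bound gives $\|\delta_\theta\|_{L^4}\le C|z|$. By Jensen's inequality and Cauchy–Schwarz,

$$
\Big\|\sum_\theta\pi_\theta\delta_\theta\Big\|^2\le\sum_\theta\mathbb E[\pi_\theta\delta_\theta^2]\le C|z|^2\sum_{A_\theta\notin Z}(\mathbb E\pi_\theta)^{1/2}.
$$

We have $\pi_\theta\le\min(1,e^{\ell_\theta})\le e^{\ell_\theta/2}$. The eigenvalues lie in a fixed compact subset of $(-1,\infty)$, so

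$$
\mathbb E\pi_\theta\le\prod_l\frac{(1+\lambda_l)^{1/4}}{(1+\lambda_l/2)^{1/2}}\le e^{-c\|\Delta_\theta\|_{\rm HS}^2}.
$$

For large $R$, we have $|B\cap(B+x)|\ge n/2$ on $|x|<R_1$. By Lemma 2(b), for $A_\theta\notin Z$,

$$
\|\Delta_\theta\|_{\rm HS}^2\ge\|\Lambda\|_\infty^{-2}\int(g_\theta\Gamma-\Gamma)^2(x)\,|B\cap(B+x)|\,dx\ge cn|z|^2 .
$$

Substituting these bounds in (6) proves (iii). ∎

*Proof of Corollary 1.* The limit in Theorem 3(ii) is continuous and positive on $|u|=1$, which gives the first bound. Theorem 3(iii) with $k=3$ gives the other two, once $C>1$ is large enough.

At $z_0$, choose a network whose excess risk is below $2c/R^2$. A path with continuous $z$ from $z_0$ to $0$ crosses the circle $|z|=n^{-1/2}$. There the excess risk is at least $2c/R^2$, so the risk must increase along the path. ∎
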